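# Sparse Approximation of M/G/1-type Markov Chains and Quantization of Level Increments

Claude

*Autonomous unpublished manuscript*

**Abstract.** The level-increment (LI) truncation approximation replaces an M/G/1-type Markov chain by one whose upward jumps have sizes $1,\dots,N$. This paper asks how accurately the stationary distribution can be approximated when the $N$ jump sizes and all the blocks may be chosen freely, on the same state space. Suppose that the chain satisfies the standard stability conditions, and that its level-increment distribution is strong subexponential with an essentially nonincreasing mass function. We show that the least total variation error equals the $N$-point $L^1$ quantization error of that distribution, up to constant factors in the error and in $N$. Rounding the increments attains this accuracy. For a mass function of order $n^{-\alpha-1}$ with $\alpha>1$, the least error has order $N^{-\alpha}$, whereas the LI truncation error has order at least $N^{1-\alpha}$. For a mass function of order $n^{-2}(\log n)^{-\beta}$ with $\beta>1$, a logarithmic rate improves to a polynomial one.

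## 1 Introduction

The stationary distribution of an M/G/1-type Markov chain is usually computed from its $G$-matrix and Ramaswami's recursion [10, 14]. Both involve infinitely many blocks, one for each size of upward jump. An implementation therefore works with a substitute chain that has finitely many nonzero blocks.

The customary substitute is the *level-increment (LI) truncation approximation*, in which every jump larger than $N$ is shortened to $N$. Ouchi and Masuyama [11] showed that, in the long-tailed case, its level-wise error decays like the integrated tail of the level increments. They later treated light tails [12], and obtained the same order for the total variation error when $G$ is aperiodic and an additional tail condition holds [13]. For increments with a tail of order $n^{-\alpha}$, an error tolerance $\varepsilon$ thus requires about $\varepsilon^{-1/(\alpha-1)}$ blocks.

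What makes the substitute computable, however, is that it has few blocks. They need not belong to the smallest jump sizes. This paper studies the resulting question: *among all M/G/1-type chains on the same state space with at most $N$ sizes of upward jump, how close can the stationary distribution come to the original one?* We are not aware of earlier work on this question.

Related questions have been studied for truncation of the state space. Zhao and Liu [16] identified the censored chain as the best augmentation; see [3, 6] for recent algorithms and error bounds. Masuyama, Katsumata and Kimura [9] found that the finite-level approximation of a subexponential M/G/1-type chain also has a level-wise error of integrated-tail order. On the other hand, approximating a given distribution by $N$ atoms is the subject of quantization theory [5, 15], and bounding the effect of such a change of input on a queue is a classical continuity problem [7]. Continuity estimates give only upper bounds for our problem, because very different chains can have the same stationary distribution.

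Our main contribution is the two-sided estimate
$$
c\,q_{\Lambda N}\le E_N\le C\,q_{\lfloor N/p\rfloor}.
$$
Here $E_N$ is the least total variation error with $N$ upward jump sizes, $q_N$ is the $N$-point $L^1$ quantization error of the level-increment distribution, and $p$ is the period of $G$. The upper bound needs only the standard stability conditions. The lower bound assumes in addition that the level-increment distribution is strong subexponential with an essentially nonincreasing mass function. It allows the approximating chain to change every block, including the downward and boundary ones. For a mass function of order $n^{-\alpha-1}$ with $\alpha>1$, it follows that about $\varepsilon^{-1/\alpha}$ blocks are necessary and sufficient.

Five sections follow. Section 2 recalls M/G/1-type Markov chains. Section 3 formulates the approximation problem and introduces LI rounding. Section 4 bounds the error of LI rounding. Section 5 gives the matching lower bound and the resulting rates. Section 6 closes with remarks. The longer proofs are in the appendices.

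## 2 M/G/1-type Markov Chains

Section 2.1 fixes notation, Section 2.2 describes the chain, and Section 2.3 recalls the recursion for its stationary distribution.

### 2.1 Notation and conventions

Write $\mathbb Z_+=\{0,1,\dots\}$ and $\mathbb N=\{1,2,\dots\}$. The symbols $\wedge$ and $\vee$ stand for minimum and maximum, and $x^+=x\vee0$. The column vector of ones is $e$.

For a vector or matrix $X$, let $\|X\|$ be the sum of the absolute values of its entries, and let $\|X\|_\infty$ be their maximum. The norm $\|\cdot\|$ is submultiplicative, and on signed measures it is the total variation norm of [11].

The letters $c$ and $C$ denote positive constants that depend only on the original chain and may change from line to line. We write $a_N\asymp b_N$ if $a_N/b_N$ is bounded away from $0$ and $\infty$ for large $N$.

### 2.2 Definition and basic assumptions

Let $\mathbb L_k=\{k\}\times\{1,\dots,M_{k\wedge1}\}$ be level $k$, and let $\mathbb S=\bigcup_{k\ge0}\mathbb L_k$. Consider a Markov chain $Z_t=(X_t,J_t)$ on $\mathbb S$ with transition matrix
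$$
P=\begin{pmatrix}
B(0)&B(1)&B(2)&B(3)&\cdots\\
B(-1)&A(0)&A(1)&A(2)&\cdots\\
O&A(-1)&A(0)&A(1)&\cdots\\
O&O&A(-1)&A(0)&\cdots\\
\vdots&\vdots&\vdots&\vdots&\ddots
\end{pmatrix}.\tag{2.1}
$$
The following standard conditions are in force throughout.

**Assumption 2.1.** (i) $P$ is irreducible. (ii) $A=\sum_{n\ge-1}A(n)$ is irreducible and stochastic, with stationary vector $\varpi$. (iii) $\sum_{n\ge1}nB(n)e$ is finite. (iv) $\sigma=\varpi\sum_{n\ge-1}nA(n)e<0$.

The chain is then positive recurrent [1, Chapter XI, Proposition 3.1]. Let $\pi=(\pi(0),\pi(1),\dots)$ be its stationary distribution, and put $\overline\pi(k)=\sum_{\ell>k}\pi(\ell)$.

As in [11], let $D$ be the distribution of $(X_1-X_0)^+$ in steady state. We call it the *level-increment distribution*. Its mass function and tail are
$$
d(n)=\pi(0)B(n)e+\overline\pi(0)A(n)e\quad(n\in\mathbb N),\qquad
\overline D(k)=\sum_{n>k}d(n)\quad(k\in\mathbb Z_+),
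$$
and its mean is finite. If $c_0>0$ is the smallest entry of $\pi(0)$ and $\pi(1)$, then
$$
c_0\bigl(\|A(n)\|+\|B(n)\|\bigr)\le d(n)\le\|A(n)\|+\|B(n)\|,\qquad n\in\mathbb N.\tag{2.2}
$$
The order of $d(n)$ can therefore be read off from the blocks without knowing $\pi$.

### 2.3 Ramaswami's recursion

Let $G_{ij}$ be the probability that the chain started at $(2,i)$ first enters level 1 in phase $j$. The matrix $G$ is stochastic, and it is the limit of the iteration
$$
G_0=O,\qquad G_{t+1}=\sum_{n\ge-1}A(n)G_t^{\,n+1};\tag{2.3}
$$
see [10]. Let $p$ be the *period* of $G$, that is, the least positive integer for which $G^{np}$ converges as $n\to\infty$. This convergence is geometric, so
$$
\sum_{n\ge0}\|G^{n+p}-G^n\|<\infty.\tag{2.4}
$$

**Proposition 2.2** ([14]; see also [11, Section 2.3]). *Let $\Phi=\sum_{m\ge0}A(m)G^m$ and, for $k\in\mathbb N$,*
$$
R(k)=\sum_{m\ge0}A(k+m)G^m(I-\Phi)^{-1},\qquad
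R_0(k)=\sum_{m\ge0}B(k+m)G^m(I-\Phi)^{-1}.
$$
*Then*
$$
\pi(k)=\pi(0)R_0(k)+\sum_{\ell=1}^{k-1}\pi(\ell)R(k-\ell),\qquad k\in\mathbb N.\tag{2.5}
$$

Put $R_*=\sum_{k\ge1}R(k)$. Iterating (2.5) gives $\pi(1)\sum_{n\ge0}R_*^ne\le1$. Hence the spectral radius of $R_*$ is less than one.

## 3 The $N$-block Approximation

This section defines the approximating chains, and then a subfamily that contains the LI truncation when $p=1$.

Call a stochastic matrix $\widetilde P$ on $\mathbb S$ *admissible* if it has the form (2.1), has a stationary distribution, and level 0 is accessible from every state. The last condition excludes degenerate choices such as the identity matrix. The *upward support* of $\widetilde P$ is
$$
S(\widetilde P)=\{n\in\mathbb N:\widetilde A(n)\ne O\text{ or }\widetilde B(n)\ne O\}.
$$

**Definition 3.1.** An *$N$-block approximation* is a stationary distribution $\widetilde\pi$ of an admissible $\widetilde P$ with $|S(\widetilde P)|\le N$. Let
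$$
E_N=\inf\{\|\widetilde\pi-\pi\|:\widetilde\pi\text{ is an $N$-block approximation}\}.
$$

No relation between the blocks of $\widetilde P$ and those of $P$ is required.

A simple way to produce such approximations is to round the increments. Call $\varphi:\mathbb N\to\mathbb N$ a *rounding map* if it has finite range and $\varphi(n)\equiv n\pmod p$ for all $n$. The *LI rounding* $P^\varphi$ keeps the blocks of $P$ with indices $-1$ and $0$, and has upward blocks
$$
A^\varphi(s)=\sum_{n:\varphi(n)=s}A(n),\qquad B^\varphi(s)=\sum_{n:\varphi(n)=s}B(n),\qquad s\in\mathbb N.
$$
The same formulas with $\varphi(n)=n\wedge N$ define the LI truncation, whose stationary distribution is denoted by $\pi^{(N)}$.

Finally, for a nonempty finite set $S\subset\mathbb N$, define
$$
q(S)=\sum_{n\ge1}d(n)\operatorname{dist}(n,S),\qquad q_N=\inf_{|S|\le N}q(S).
$$
Thus $q_N$ is the $N$-point $L^1$ quantization error [5] of the restriction of $D$ to $\mathbb N$. It tends to zero because $D$ has a finite mean.

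## 4 Convergence of the LI Rounding Approximation

We first bound the error of a rounding by the mean distance through which it moves the increments. We then optimize over the grid.

**Lemma 4.1.** *Suppose that Assumption 2.1 holds. Let $\varphi$ be a rounding map, and put $W(\varphi)=\sum_{n\ge1}d(n)|\varphi(n)-n|$. If $W(\varphi)<c_0|\sigma|$, then $P^\varphi$ is admissible, and each of its stationary distributions $\pi^\varphi$ satisfies*
$$
\|\pi^\varphi-\pi\|\le C\,W(\varphi).
$$

*Proof.* See Appendix A. The argument uses the Poisson equation, following [9, 11]. ∎

**Theorem 4.2.** *If Assumption 2.1 holds, then $E_{pN}\le Cq_N$ for all $N\in\mathbb N$.*

*Proof.* Let $|S|\le N$. For $n\in\mathbb N$, choose a point $s\in S$ nearest to $n$, and let $\varphi_S(n)$ be the integer in $[s,s+p-1]$ congruent to $n$ modulo $p$. The map $\varphi_S$ takes at most $pN$ values and fixes every point of $S$. For $n\notin S$,
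$$
|\varphi_S(n)-n|\le\operatorname{dist}(n,S)+p-1\le p\operatorname{dist}(n,S).
$$
Hence $W(\varphi_S)\le p\,q(S)$. If $p\,q(S)<c_0|\sigma|$, Lemma 4.1 gives $E_{pN}\le Cq(S)$. Otherwise this follows from $E_{pN}\le2$. Now take the infimum over $S$. ∎

## 5 Optimal Convergence Rates of the $N$-block Approximation

This section shows that no other construction does essentially better than rounding, provided that $D$ is heavy-tailed and regular in the following sense.

**Assumption 5.1.**

(i) $\overline D(k)>0$ for all $k$, and as $k\to\infty$,
$$
\frac{\overline D(k+1)}{\overline D(k)}\to1,\qquad
\sum_{j=0}^k\frac{\overline D(j)\overline D(k-j)}{\overline D(k)}\to2\sum_{j\ge0}\overline D(j).
$$

(ii) The nonincreasing envelope $\widehat d(k)=\sup_{n\ge k\vee1}d(n)$, $k\in\mathbb Z$, satisfies $\sum_{n\ge k}\widehat d(n)\le C\,\overline D(k)$ for all $k\in\mathbb Z_+$.

Condition (i) is the lattice form of strong subexponentiality, that is, of membership in Klüppelberg's class $\mathcal S^*$ [4, 8]. Condition (ii) is what we mean by an *essentially nonincreasing* mass function. Given (i), it holds whenever $d$ has the same order as a nonincreasing sequence.

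We can now state the main result.

**Theorem 5.2.** *If Assumptions 2.1 and 5.1 hold, then there are constants $c,C>0$ and $\Lambda\in\mathbb N$, depending only on $P$, such that*
$$
c\,q_{\Lambda N}\le E_N\le C\,q_{\lfloor N/p\rfloor}\qquad\text{for all }N\ge p.\tag{5.1}
$$

*Proof.* The upper bound follows from Theorem 4.2. For the lower bound, see Appendix B. ∎

The difficulty in the lower bound is that $\widetilde\pi$ can be close to $\pi$ while $\widetilde P$ is far from $P$. For instance, $(1-t)I+tP$ has stationary distribution $\pi$ for every $t\in(0,1]$. An approximating chain may also have nearly decoupled phases and a drift close to zero.

We handle all these cases by balancing the upcrossings and downcrossings of a wide band of levels. The balance shows that some linear functional of $\pi(k)$ is a step function of $k$ with $O(N)$ steps, apart from a term of small variation and an error of size $O(\|\widetilde\pi-\pi\|)$. The positions of the steps then determine a good quantizer for $D$.

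The next example shows that the lower bound can fail for light tails.

**Example 5.3.** Let $M_0=M_1=1$, $A(-1)=B(-1)=1$ and $B(n)=2^{-n-1}$ for $n\ge0$. Then $\pi(k)=2^{-k-1}$ and $q_N>0$ for all $N$. However, $\pi$ is also stationary for the reflected simple random walk with upward probability $1/3$ and downward probability $2/3$. Hence $E_1=0$.

Under Assumption 5.1, in contrast, no choice of blocks gives geometric convergence.

**Corollary 5.4.** *If Assumptions 2.1 and 5.1 hold, then $\pi(N)e\asymp\overline D(N)$, and there is $\Lambda'\in\mathbb N$ such that*
$$
E_N\ge c\,\pi(\Lambda'N)e\qquad\text{for all }N\ge p.
$$
*In particular, $N^{-1}\log E_N\to0$.*

*Proof.* The first assertion follows from Lemma B.2 (a), (c) and (B.1).

Choose $\kappa>0$ with $\kappa\sum_{n\ge k}\widehat d(n)\le\overline D(k)/2$ for all $k\ge0$. Given $|S|\le N$, let $T$ maximize $|S\cap[0,t)|-\kappa t$ over $t\in\mathbb Z_+$. Then $T\le N/\kappa$, and $|S\cap[T,T+n)|\le\kappa n$ for every $n\ge1$. Since $\widehat d$ is nonincreasing, summation by parts gives
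$$
\sum_{n\in S,\ n\ge T}\widehat d(n)\le\kappa\sum_{n\ge T}\widehat d(n)\le\overline D(T)/2.
$$
Hence
$$
q(S)\ge\sum_{n\notin S}d(n)\ge\overline D(T)/2\ge\overline D(\lceil N/\kappa\rceil)/2.
$$
Combine this with (5.1). The last assertion follows because $\overline D(k+1)/\overline D(k)\to1$. ∎

For the usual heavy-tailed families, the quantization error can be evaluated.

**Corollary 5.5.** *Suppose that Assumption 2.1 holds.*

(a) *If $d(n)\asymp n^{-\alpha-1}\omega(n)$, where $\alpha>1$ and $\omega$ is slowly varying, then*
$$
E_N\asymp N^{-\alpha}\omega(N)\asymp\pi(N)e.
$$

(b) *If $d(n)\asymp n^{-2}(\log n)^{-\beta}$ with $\beta>1$, then*
$$
E_N\asymp\begin{cases}
N^{1-\beta},&1<\beta<2,\\
N^{-1}(\log N)^2,&\beta=2,\\
N^{-1}(\log N)^{2-\beta},&\beta>2.
\end{cases}
$$

(c) *If $d(n)\asymp n^b\exp(-\lambda n^\gamma)$ with $b\in\mathbb R$, $\lambda>0$ and $0<\gamma<1$, then $-\log E_N\asymp N^\gamma$.*

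*Proof.* See Appendix C, which also gives explicit grids. ∎

We compare these rates with that of the LI truncation. Under Assumption 2.1, the difference formula and the convergence theorem in [11, Lemma 4.2 and Theorem 4.3] give
$$
\pi^{(N)}(1)-\pi(1)=\frac{1+o(1)}{-\sigma}\sum_{k\ge N}\overline D(k)\,\pi(1)+O(\overline D(N)).
$$
Under Assumption 5.1 the last term is negligible, so $\|\pi^{(N)}-\pi\|$ has order at least $\sum_{k\ge N}\overline D(k)\asymp\overline\pi(N)e$.

In case (a), the best placement of the blocks thus replaces the stationary mass *above* level $N$ by the mass *at* level $N$, a gain of a factor $N$. In case (b), it replaces the rate $(\log N)^{1-\beta}$ by a polynomial one.

**Remark 5.6.** In cases (a) and (b), the large jumps do not increase the order of the cost of one step of (2.3). The grids of Appendix C have $O(N)$ points, and every gap between consecutive points has the form $2^i$ with $i=O(N)$. Repeated squaring produces all the matrices $G_t^{2^i}$, and Horner's rule then evaluates the sum. Once the rounded blocks have been formed, a step takes $O(N)$ matrix products, as it does for the LI truncation.

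## 6 Concluding Remarks

Under Assumptions 2.1 and 5.1, the best $N$-block approximation of an M/G/1-type stationary distribution is governed by a scalar quantization problem. Freedom to redesign all the blocks gains at most constant factors, in the error and in $N$, over rounding the increments. By (2.2), a suitable grid can be chosen without knowing $\pi$.

We have not determined the constants. In particular, we do not know whether $E_N/(\pi(N)e)$ has a limit when the blocks themselves are regularly varying. For Weibull-type tails, the factor $\Lambda$ in (5.1) matters, and we obtain only the order of $\log E_N$. The lower bound also uses that the approximating chain has the same phases as the original one. It makes no assertion about enlarged phase spaces.

## Appendix A. Proof of Lemma 4.1

We first prove admissibility. Rounding does not change $A$. Put $m^\varphi=\sum_{n\ge-1}nA^\varphi(n)e$. By (2.2),
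$$
\sigma^\varphi:=\varpi m^\varphi\le\sigma+W(\varphi)/c_0<0.
$$
Let $v$ solve $(I-A)v=m^\varphi-\sigma^\varphi e$. For the Markov additive process with kernel $\{A^\varphi(n)\}$, the process $X_t+v_{J_t}-\sigma^\varphi t$ is a martingale. By optional stopping, the time needed to descend $k$ levels has a finite mean.

Since $B(-1)e=A(-1)e$, this time has the same law as the hitting time of $\mathbb L_0$ from level $k$ under $P^\varphi$. The jumps are bounded, so the return time to the finite set $\mathbb L_0$ also has a finite mean. Thus $P^\varphi$ is admissible.

Next we estimate a solution of the Poisson equation for $P$. Fix $z_*\in\mathbb L_0$ and let $\tau=\inf\{t\ge1:Z_t=z_*\}$. For $\chi:\mathbb S\to[-1,1]$, set
$$
h(z)=\mathbb E_z\sum_{t=0}^{\tau-1}\bigl(\chi(Z_t)-\pi\chi\bigr).
$$
Then $h(z_*)=0$ and $(I-P)h=\chi-(\pi\chi)e$.

Let $h(k)$ be the restriction of $h$ to level $k$. For $k\ge2$, the strong Markov property at the first visit to level $k-1$ gives
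$$
h(k)=\psi(k)+Gh(k-1),
$$
where $\|\psi(k)\|_\infty$ is at most twice the largest mean passage time from level 2 to level 1. Put $\psi(1)=h(1)$. Then $\|\psi(k)\|_\infty\le C$ for all $k\ge1$, uniformly in $\chi$, and $h(k)=\sum_{m=1}^kG^{k-m}\psi(m)$. Consequently
$$
h(k+p)-h(k)=\sum_{m=k+1}^{k+p}G^{k+p-m}\psi(m)+\sum_{m=1}^k\bigl(G^{k-m+p}-G^{k-m}\bigr)\psi(m).
$$
Using (2.4), we obtain
$$
\|h(k)\|_\infty\le Ck,\qquad\|h(k+p)-h(k)\|_\infty\le C,\qquad k\ge1.\tag{A.1}
$$

On level $\ell\ge1$, the function $(P^\varphi-P)h$ equals
$$
\sum_{n\ge1}A(n)\{h(\ell+\varphi(n))-h(\ell+n)\}.
$$
On level 0, the same formula holds with $\ell=0$ and $B(n)$ in place of $A(n)$. Since $p$ divides $\varphi(n)-n$, (A.1) and (2.2) yield
$$
\|(P^\varphi-P)h\|_\infty\le CW(\varphi).\tag{A.2}
$$
In particular, the function
$$
\xi=(I-P^\varphi)h=\chi-(\pi\chi)e-(P^\varphi-P)h
$$
is bounded.

It remains to show that $\pi^\varphi\xi=0$. Run $P^\varphi$ from a state $z$ with $\pi^\varphi(z)>0$. The laws of $Z_t$ are bounded by $\pi^\varphi/\pi^\varphi(z)$, so they are tight. Also $X_t/t$ is bounded, because the jumps are. Hence $\mathbb E^\varphi_zX_t/t\to0$, and (A.1) gives
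$$
\frac1t\sum_{s=0}^{t-1}(P^\varphi)^s\xi(z)=\frac{h(z)-\mathbb E_z^\varphi h(Z_t)}t\to0.
$$
Integrating against $\pi^\varphi$ and using bounded convergence, we get $\pi^\varphi\xi=0$. By (A.2), $|\pi^\varphi\chi-\pi\chi|\le CW(\varphi)$. Taking the supremum over $\chi$ proves the lemma. ∎

## Appendix B. Proof of Theorem 5.2

Assumptions 2.1 and 5.1 hold throughout this appendix, and $f(k)=\overline D(k\vee0)$ for $k\in\mathbb Z$. Section B.1 proves a convolution estimate. Section B.2 applies it to the original chain, and Section B.3 to an arbitrary approximating chain. Section B.4 combines the two.

### B.1 Tail variation

We consider summable sequences $x=\{x(k)\}_{k\in\mathbb Z}$ of scalars, vectors or matrices that vanish for $k<0$. Write $\|x\|_1=\sum_k\|x(k)\|$, let $*$ denote convolution, and let $x_{\ge m}$ be $x$ with its terms below $m$ set to zero. Define
$$
\nabla x(k)=x(k)-x(k+p),\qquad V_x(t)=\sum_{k\ge t}\|\nabla x(k)\|.
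$$
Telescoping along each residue class modulo $p$ gives
$$
\sum_{i=0}^{p-1}\|x(t+i)\|\le V_x(t),\qquad\text{and hence}\qquad V_{x_{\ge m}}(t)\le2V_x(t\vee m).\tag{B.1}
$$

**Lemma B.1.** *There are numbers $\varepsilon_J\to0$, depending only on $f$, with the following property. Let $x$ and $y$ vanish below $J\in\mathbb N$, and let $T\in\mathbb Z$. Suppose that one of $V_x,V_y$ is at most $af$ on $\mathbb Z$, and the other is at most $bf$ on $(-\infty,T]$. Then*
$$
V_{x*y}(T)\le ab\,\varepsilon_Jf(T).
$$

*Proof.* As is usual for subexponential estimates [4], split the convolution according to the smaller index:
$$
x*y=\sum_{j\ge J}x(j)\,y_{\ge j}(\cdot-j)+\sum_{j\ge J}x_{\ge j+1}(\cdot-j)\,y(j).
$$
Put $j^*=(T-j)\vee j$, and note that $j^*\le T$ if $j\le T$, while $j^*=j$ if $j>T$. By (B.1) and the monotonicity of $V_x$ and $V_y$,
$$
V_{x*y}(T)\le2\sum_{j\ge J}\{V_x(j)V_y(j^*)+V_x(j^*)V_y(j)\}\le4ab\,s_J(T),
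$$
where $s_J(T)=\sum_{j\ge J}f(j)f(j^*\wedge T)$. Set $\varepsilon_J=4\sup_Ts_J(T)/f(T)$.

For $T\ge2J$,
$$
s_J(T)\le\sum_{j=J}^{T-J}f(j)f(T-j)+f(T-J)\sum_{j>T-J}f(j).
$$
Assumption 5.1 (i) therefore gives $\limsup_{T\to\infty}s_J(T)/f(T)\le2\sum_{j\ge J}f(j)$. Since $s_J(T)$ is nonincreasing in $J$, for each $\varepsilon>0$ there are $J_0,T_0$ such that $s_J(T)\le\varepsilon f(T)$ whenever $J\ge J_0$ and $T\ge T_0$.

For $T<T_0$, the ratio $s_J(T)/f(T)$ is at most $f(0)\sum_{j\ge J}f(j)/f(T_0)$, which tends to zero as $J\to\infty$. Hence $\varepsilon_J\to0$. ∎

### B.2 Regularity of the original stationary distribution

Let $\pi_+$ be the sequence equal to $\pi(k)$ for $k\ge1$ and to zero otherwise.

**Lemma B.2.**

(a) *There is $C_\pi$ such that $V_{\pi_+}\le C_\pi f$ on $\mathbb Z$.*

(b) *For each $\varepsilon>0$, there are a nonincreasing sequence $g\ge0$ and a constant $C_g$ such that, for all large $T$,*
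$$
\sum_{k\ge T}g(k)\le C_gf(T),\qquad\sum_{k\ge T}\bigl(\|\nabla\pi_+(k)\|-g(k)\bigr)^+\le\varepsilon f(T).
$$

(c) *We have $\pi(k)e\ge c_0f(k)$ for $k\ge2$. Moreover, there is $c_1>0$ such that, for every phase $i$ and every $T\ge2$, some $k\ge T$ satisfies $\pi(k,i)\ge c_1f(T)$.*

*Proof.* Put $r(k)=\pi(0)R_0(k)$, and set $r(k)$ and $R(k)$ to zero for $k\le0$. For $k\ge1$,
$$
\nabla R(k)(I-\Phi)=\sum_{m=0}^{p-1}A(k+m)G^m+\sum_{m\ge p}A(k+m)(G^m-G^{m-p}),
$$
and similarly for $R_0$. By (2.2) and (2.4), $\|\nabla R(k)\|+\|\nabla r(k)\|\le C\widehat d(k)$. After enlarging $C$, this holds for all $k\in\mathbb Z$. Since $\nabla R(k)$ vanishes for $k<-p$, Assumption 5.1 (ii) gives $V_R\le C_Rf$ on $\mathbb Z$ for some $C_R$.

Fix $J\ge2$ and define
$$
R'=R-R_{\ge J},\qquad\pi'=\pi_+-\pi_{\ge J},\qquad U=\sum_{n\ge0}(R')^{*n}.
$$
Then $\|U\|_1\le u:=\|(I-R_*)^{-1}\|$, and $u$ does not depend on $J$. Since $R'$ has finite support, continuity of the spectral radius shows that $\|U(j)\|$ decays geometrically.

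For every $\theta>1$, the relation $f(k-1)/f(k)\to1$ implies $f(T-j)\le C_\theta\theta^jf(T)$ for all $T$ and all $j\ge0$. By dominated convergence, there is $T_J\ge0$ such that
$$
\sum_{j\ge0}\|U(j)\|f(T-j)\le2uf(T),\qquad T\ge T_J.\tag{B.2}
$$

Equation (2.5) reads $\pi_+=r+\pi_+*R$. It follows that $\pi_+=x+y$, where
$$
x=(r+\pi'*R_{\ge J})*U,\qquad y=\pi_{\ge J}*R_{\ge J}*U.
$$

We first bound $x$. Since $\pi'$ is supported below $J$, there is $C_J$ with $\|\nabla(r+\pi'*R_{\ge J})(k)\|\le C_J\widehat d(k-J)$ for all $k$. Hence
$$
\|\nabla x(k)\|\le g(k):=C_J\sum_{j\ge0}\|U(j)\|\,\widehat d(k-J-j),
$$
and $g$ is nonincreasing. For $T\ge0$, Assumption 5.1 (ii) gives
$$
\sum_{k\ge T}\widehat d(k-J-j)\le C(1+J+j)f(T-J-j).
$$
The geometric decay of $U$ then yields a constant $C_g$, depending on $J$, such that
$$
V_x(T)\le\sum_{k\ge T}g(k)\le C_gf(T),\qquad T\ge0.\tag{B.3}
$$

To bound $y$, let $\Theta(T)=\sup_{t\le T}V_{\pi_+}(t)/f(t)$, which is finite and nondecreasing. By (B.1) and Lemma B.1,
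$$
V_{\pi_{\ge J}*R_{\ge J}}(t)\le4C_R\Theta(T)\varepsilon_Jf(t),\qquad t\le T.
$$
Convolving with $U$ and using (B.2), we obtain
$$
V_y(T)\le8uC_R\varepsilon_J\Theta(T)f(T),\qquad T\ge T_J.\tag{B.4}
$$

Choose $J$ with $8uC_R\varepsilon_J\le1/2$. Then (B.3) and (B.4) imply
$$
\Theta(T)\le\max\{\Theta(T_J),\,C_g+\Theta(T)/2\},\qquad T\ge T_J.
$$
Thus $\Theta$ is bounded, which proves (a).

For (b), choose $J$ anew so that $8uC_R\varepsilon_JC_\pi\le\varepsilon$. The assertion follows from (B.3), (B.4) and $(\|\nabla\pi_+(k)\|-g(k))^+\le\|\nabla y(k)\|$.

For (c), balance the stationary flow across the cut between levels $k-1$ and $k$. Keeping only the upward flow from levels 0 and 1, and using (2.2), we get
$$
\pi(k)e\ge\pi(k)A(-1)e\ge\sum_{n>k}\{\pi(0)B(n)e+\pi(1)A(n)e\}\ge c_0f(k).
$$
Since $A$ is irreducible, each phase $j$ leads to each phase $i$ by at most $M_1$ transitions taken from the blocks $A(n)$. Fix one such path for each pair. Started at level $T+M_1$, the path stays at or above level $T$. It therefore ends at a state $(k,i)$ with $k\ge T$ and $\pi(k,i)\ge c\,\pi(T+M_1,j)$. Choose $j$ to maximize the right-hand side, and use $f(T+M_1)\ge cf(T)$. ∎

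### B.3 Crossings of a band

The next lemma contains everything that we need to know about an approximating chain.

**Lemma B.3.** *For each $\varepsilon>0$, there is $L\in\mathbb N$, depending only on $P$ and $\varepsilon$, with the following property. Let $\widetilde\pi$ be an $N$-block approximation with $\delta:=\|\widetilde\pi-\pi\|\le c_0/2$. Then there are a column vector $w\ge0$ with $\|w\|_\infty=1$ and real sequences $y$ and $z$ such that*

(i) *$V_y\le\varepsilon f$ on $\mathbb Z$;*

(ii) *$z(k)\ne z(k+1)$ for at most $2LN$ integers $k\ge2L$;*

(iii) *$\sum_{k\ge2L}|\pi(k)w-y(k)-z(k)|\le C\delta$.*

*Proof.* Let $\widetilde P$ be the corresponding admissible matrix, and fix $L\in\mathbb N$. Consider the Markov additive process on $\mathbb Z\times\{1,\dots,M_1\}$ with kernel $\{\widetilde A(n)\}$. Let $\eta(m)_i$ be the probability that, started at $(m,i)$, it enters $[0,\infty)$ before $(-\infty,-L]$, with time zero included.

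Then $\eta(m)=0$ for $m\le-L$ and $\eta(m)=e$ for $m\ge0$. Translating paths upward shows that $\eta$ is entrywise nondecreasing. Define
$$
w=\widetilde A(-1)\{e-\eta(-1)\},
$$
and, for $j\ge L$,
$$
\rho(j)=\sum_{n\ge1}\widetilde A(n)\eta(n-j),\qquad\rho_0(j)=\sum_{n\ge1}\widetilde B(n)\eta(n-j).
$$
Set $\rho(j)=0$ for $j<L$. On $[L,\infty)$, both $\rho$ and $\rho_0$ are nonnegative and nonincreasing. They can change from $j$ to $j+1$ only if
$$
j\in S(\widetilde P)+\{0,\dots,L-1\}.\tag{B.5}
$$

For $k>L$, let $h$ be the bounded function on $\mathbb S$ that equals zero on level 0 and $\eta(\ell-k)$ on each level $\ell\ge1$. The restriction of $(I-\widetilde P)h$ to level $\ell$ is
$$
\begin{cases}
-\rho_0(k),&\ell=0,\\
-\rho(k-\ell),&1\le\ell\le k-L,\\
w,&\ell=k,\\
0,&\text{otherwise}.
\end{cases}
$$
Indeed, $h$ is harmonic strictly between levels $k-L$ and $k$, and a step from above level $k$ cannot end below level $k$. Since $\widetilde\pi(I-\widetilde P)h=0$,
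$$
\widetilde\pi(k)w=\widetilde\pi(0)\rho_0(k)+\sum_{\ell=1}^{k-L}\widetilde\pi(\ell)\rho(k-\ell),\qquad k>L.\tag{B.6}
$$
For $L=1$ this is the familiar level-crossing identity.

We claim that $w\ne0$. Since level 0 is accessible, there is a path of positive probability from level $k$ to level $k-L$; stop it at its first arrival there. Its last state at or above level $k$ is some $(k,i)$. The remainder of the path shows that $w_i>0$.

Divide $w$, $\rho$ and $\rho_0$ by $\|w\|_\infty$, keeping the same names. Equation (B.6) remains valid, and now $\|w\|_\infty=1$. Every entry of $\widetilde\pi(1)$ is at least $c_0/2$. Taking $k=j+1$ in (B.6) and keeping only the term $\ell=1$, we obtain
$$
\|\rho(j)\|\le\frac2{c_0}\widetilde\pi(j+1)e\quad(j\ge L),\qquad\|\rho\|_1\le\frac2{c_0}.\tag{B.7}
$$

Let $\widehat\rho(j)$ be the entrywise minimum of $\rho(j)$ and $(2C_\pi/c_0)f(j)e$. Lemma B.2 (a) and (B.1) give $\pi(j+1)e\le C_\pi f(j)$. Hence (B.7) implies
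$$
\|\rho-\widehat\rho\|_1\le2M_1\delta/c_0.\tag{B.8}
$$
The sequence $\widehat\rho$ vanishes below $L$ and decreases to zero on $[L,\infty)$. Therefore
$$
V_{\widehat\rho}(t)\le2p\|\widehat\rho(t\vee L)\|\le Cf(t),
$$
where $C$ depends on neither $L$ nor $\widetilde P$.

Now put
$$
y=\pi_{\ge L}*\widehat\rho,\qquad
z(k)=\widetilde\pi(0)\rho_0(k)+\sum_{\ell=1}^{L-1}\widetilde\pi(\ell)\rho(k-\ell)\quad(k\ge2L).
$$
Lemmas B.1 and B.2 (a) give $V_y\le C\varepsilon_Lf$, so (i) holds once $L$ is large enough. By (B.5), $z(k)\ne z(k+1)$ only if $k\in S(\widetilde P)+\{0,\dots,2L-2\}$, which gives (ii). Finally, for $k\ge2L$, (B.6) yields
$$
\pi(k)w-y(k)-z(k)=\{\pi(k)-\widetilde\pi(k)\}w+\bigl((\widetilde\pi-\pi)_{\ge L}*\rho\bigr)(k)+\bigl(\pi_{\ge L}*(\rho-\widehat\rho)\bigr)(k).
$$
Summing absolute values and using (B.7) and (B.8) proves (iii). ∎

### B.4 Construction of a quantizer

We need an elementary bound on how well a slowly descending sequence can be approximated by a step function.

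**Lemma B.4.** *Let $x$ and $z$ be real sequences on $\{0,\dots,n\}$, where $z(i)\ne z(i+1)$ for at most $m$ indices $i$. Suppose that $a,\lambda>0$ and*
$$
x(0)-x(n)\ge a,\qquad\sum_{i=0}^{n-1}\bigl(|x(i+1)-x(i)|-\lambda\bigr)^+\le a/2.
$$
*Then*
$$
\sum_{i=0}^n|x(i)-z(i)|\ge\frac a8\left\lfloor\frac a{4\lambda(m+2)}\right\rfloor.
$$

*Proof.* Let $h$ be the integer part on the right, and assume $h\ge1$. The hypotheses imply $n\lambda\ge a/2$, so $n\ge h$.

Fix $s\in\{0,\dots,h-1\}$ and cut $[0,n]$ at the integers congruent to $s$ modulo $h$. Discard the two end pieces, which may be degenerate, and all pieces on which $z$ is not constant. At most $m+2$ pieces are discarded, and the variation of $x$ over them is at most $(m+2)h\lambda+a/2\le3a/4$.

Across each remaining piece, the increment of $x$ equals that of $x-z$. Hence
$$
2\sum_{i\equiv s\ (\mathrm{mod}\ h)}|x(i)-z(i)|\ge a/4.
$$
Summing over $s$ proves the lemma. ∎

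*Proof of the lower bound in* (5.1). Let $\widetilde\pi$ be an $N$-block approximation with error $\delta$. We construct a set $S$ with $|S|\le\Lambda N$ and $q(S)\le C\delta$. If $\delta>c_0/2$, then $S=\{1\}$ suffices, so assume $\delta\le c_0/2$.

*Step 1: choice of constants.* Apply Lemmas B.2 (b) and B.3 with $\varepsilon=c_1/16$. Choose $\nu\in\mathbb N$ with $C_\pi2^{-\nu}\le c_1/16$, and put $\kappa=c_1/(32C_g)$. Define
$$
t_j=\min\{k\ge0:f(k)\le2^{-j}\},\qquad\Delta_j=t_{j+1}-t_j.
$$
Since $f(k+1)/f(k)\to1$, we have $2^jf(t_j)\to1$ and $\Delta_j\to\infty$. Fix $j_0$ such that $t_{j_0}\ge2L$, Lemma B.2 (b) applies for all $T\ge t_{j_0}$, and
$$
f(t_{j+1})\ge2^{-j-2},\qquad\Delta_j\ge p\vee(2/\kappa)\qquad\text{for all }j\ge j_0.
$$
The constants $L$, $\nu$, $\kappa$ and $j_0$ depend only on $P$.

For $j\ge j_0$, let $I_j=[t_{j+1},t_{j+\nu+1})$, and let $m_j$ be the number of $k\in I_j$ with $z(k)\ne z(k+1)$. Each integer belongs to at most $\nu$ of the intervals $I_j$, so
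$$
\sum_{j\ge j_0}m_j\le2\nu LN.\tag{B.9}
$$

*Step 2: the error on each interval.* Fix $j\ge j_0$ and put
$$
a_j=c_12^{-j-3},\qquad\lambda_j=C_g2^{-j}/\Delta_j.
$$
Since $g$ is nonincreasing, $\Delta_jg(t_{j+1})\le\sum_{k\ge t_j}g(k)\le C_g2^{-j}$. Thus $g(k)\le\lambda_j$ for $k\ge t_{j+1}$.

Some entry of $w$ equals one, so Lemma B.2 (c) provides $k_j\ge t_{j+1}$ with $\pi(k_j)w\ge2a_j$. On the other hand,
$$
\pi(k)w\le C_\pi f(k)\le a_j/2\qquad\text{for }k\ge t_{j+\nu}.
$$
In particular $k_j<t_{j+\nu}$. Let $n$ be the least integer with $k_j+np\ge t_{j+\nu}$. The points $k_j+ip$, $0\le i\le n$, all lie in $I_j$. Set
$$
x(i)=\pi(k_j+ip)w-y(k_j+ip).
$$
Since $\varepsilon f(t_{j+1})\le a_j/4$, Lemmas B.2 (b) and B.3 (i) give
$$
x(0)-x(n)\ge\tfrac32a_j-\tfrac14a_j\ge a_j,\qquad
\sum_{i=0}^{n-1}\bigl(|x(i+1)-x(i)|-\lambda_j\bigr)^+\le2\varepsilon f(t_{j+1})\le a_j/2.
$$
The sequence $z(k_j+ip)$ has at most $m_j$ jumps. Lemma B.4 therefore yields
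$$
\sum_{k\in I_j}|\pi(k)w-y(k)-z(k)|\ge\frac{a_jh_j}8,\qquad h_j:=\left\lfloor\frac{\kappa\Delta_j}{m_j+2}\right\rfloor.
$$
Summing over $j$, and using the bounded overlap of the $I_j$ and Lemma B.3 (iii), we obtain
$$
\sum_{j\ge j_0}2^{-j}h_j\le C\delta.\tag{B.10}
$$

*Step 3: the grid.* Let $S$ consist of $1,\dots,t_{j_0}$ and, for each $j\ge j_0$ with $m_j\ge1$, the points
$$
t_{j+1}-i(h_j+1),\qquad i\in\mathbb Z_+,
$$
that lie in $(t_j,t_{j+1}]$. Such a $j$ contributes at most $(m_j+2)/\kappa+1\le(3/\kappa+1)m_j$ points. By (B.9), $|S|\le\Lambda N$ for some $\Lambda$ that depends only on $P$.

Call a pair $(k,n)$ *empty* if $1\le k<n$ and $S\cap(k,n]=\emptyset$. For fixed $n$, the number of empty pairs is the distance from $n$ to the largest point of $S$ not exceeding $n$. Hence
$$
q(S)\le\sum_{(k,n)\text{ empty}}d(n).
$$
There are no empty pairs with $k<t_{j_0}$. Consider those with $k\in[t_j,t_{j+1})$, where $j\ge j_0$.

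- If $m_j\ge1$, they satisfy $n>t_j$ and $n-k\le h_j$. They contribute at most $h_jf(t_j)\le2^{-j}h_j$.
- If $m_j=0$, they contribute at most $\Delta_jf(t_j)\le(4/\kappa)2^{-j}h_j$, because $h_j=\lfloor\kappa\Delta_j/2\rfloor\ge\kappa\Delta_j/4$.

By (B.10), $q_{\Lambda N}\le q(S)\le C\delta$. Taking the infimum over $\widetilde\pi$ proves the lower bound. ∎

## Appendix C. Proof of Corollary 5.5

We treat cases (a) and (b) together. In both, $d$ has the order of a regularly varying sequence of index at most $-2$. Karamata's theorem and Potter's bounds [2, Section 1.5] give
$$
\overline D(n)\asymp nd(n),\qquad\widehat d(n)\asymp d(n),\qquad\overline D(\lfloor n/2\rfloor)\asymp\overline D(n).
$$
The first relation implies $\overline D(n+1)/\overline D(n)\to1$. The second then gives Assumption 5.1 (ii). The third gives the convolution condition in Assumption 5.1 (i), by symmetry and dominated convergence over $j\le k/2$.

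It remains to evaluate $q_N$. For large $N$, put
$$
b_j=4^jd(2^j),\qquad j_N=\lceil\log_2(6N+6)\rceil,\qquad\Sigma_N=\sum_{j=j_N}^{j_N+N}\sqrt{b_j}.
$$
Note that $d(n)\asymp d(2^j)$ uniformly for $n\in[2^j,2^{j+1})$.

For the lower bound, let $|S|\le N$ and $n_j=|S\cap[2^j,2^{j+1})|$. For $t\ge1$, at most $3t(n_j+1)$ integers of this interval are at distance less than $t$ from $S$. When $j\ge j_N$ we may take $t=2^j/(6n_j+6)$. The interval then contributes at least $cb_j/(n_j+1)$ to $q(S)$. By the Cauchy–Schwarz inequality,
$$
q_N\ge c\,\Sigma_N^2/(2N+1).\tag{C.1}
$$

For the upper bound, we use the square-root allocation familiar from quantization theory [5]. For $j_N\le j\le j_N+N$, let $n_j$ now be the least power of two that is at least $\lceil N\sqrt{b_j}/\Sigma_N\rceil$. Then $n_j\le2N\le2^j$. Let $S$ consist of all positive integers below $2^{j_N}$ and the points
$$
2^j+i\,2^j/n_j,\qquad0\le i<n_j,\quad j_N\le j\le j_N+N.
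$$
This set has at most $30N$ points, and its gaps are powers of two. The interval $[2^j,2^{j+1})$ contributes at most $Cb_j/n_j$ to $q(S)$ if $j_N\le j\le j_N+N$, and at most $Cb_j$ if $j>j_N+N$. Hence
$$
q_{30N}\le C\Bigl(\Sigma_N^2/N+\sum_{j>j_N+N}b_j\Bigr).\tag{C.2}
$$

In case (a), $b_j\asymp2^{(1-\alpha)j}\omega(2^j)$, and the ratio of consecutive terms on the right tends to $2^{1-\alpha}<1$. Thus $\Sigma_N^2\asymp N^{1-\alpha}\omega(N)$, and the last sum in (C.2) is $o(\Sigma_N^2/N)$.

In case (b), $b_j\asymp j^{-\beta}$. Thus
$$
\Sigma_N\asymp\begin{cases}
N^{1-\beta/2},&1<\beta<2,\\
\log N,&\beta=2,\\
(\log N)^{1-\beta/2},&\beta>2,
\end{cases}
$$
and the last sum in (C.2) is $O(N^{1-\beta})=O(\Sigma_N^2/N)$.

In both cases, the order of $\Sigma_N^2/N$ is unchanged when $N$ is multiplied by a constant. Therefore (C.1), (C.2) and Theorem 5.2 give $E_N\asymp\Sigma_N^2/N$. Together with Corollary 5.4, this proves (a) and (b).

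In case (c), $\widehat d(n)\asymp d(n)$ and $\overline D(n)\asymp n^{1-\gamma}d(n)$. For $1\le j\le k/2$, we have $k^\gamma-(k-j)^\gamma\le\gamma j^\gamma$, and so
$$
\frac{\overline D(j)\overline D(k-j)}{\overline D(k)}\le Cj^{\,b+1-\gamma}\exp\{-\lambda(1-\gamma)j^\gamma\}.
$$
Assumption 5.1 follows as before. A set of $N$ points misses some integer of $[N,2N]$, and $S=\{1,\dots,N\}$ is always available. Hence
$$
\min_{N\le n\le2N}d(n)\le q_N\le\sum_{k\ge N}\overline D(k).
$$
Thus $-\log q_N\asymp N^\gamma$, and Theorem 5.2 gives (c). ∎
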